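# A Synchronous Ledger for Virtual Payoffs without Honest Majority or Sybil Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the participants of a protocol are paid in a currency that exists only in their own books. Kiayias and Stouka call such payoffs *virtual* and define an equilibrium notion (EVP) that allows the books to differ. We ask how closely the books can be made to agree when a coalition may contain all participants but one and may create identities for free. We work in their synchronous model, where honest participants stay online and can relay what they receive, and we assume only digital signatures.

In our protocol each participant keeps a probability distribution over ledgers and records expected balances. Every ledger in the support contains every honest transaction on time, and the distribution of past blocks never changes. Any two honest distributions agree, on the whole history, up to a factor $e^\varepsilon$ and an additive term $3e^{-\ell}$, provided the numbers of rounds and identities are at most $e^\ell$. The latency is $O(\ell^2/\varepsilon)$ rounds, whereas exact agreement needs latency linear in the number $n$ of participants. For a negligible, subexponential additive term we prove a lower bound of $\Omega(\min\{n,\ell/\varepsilon\})$, and for payments alone we achieve $O(\ell/\varepsilon)$.

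We then consider mechanisms whose prescribed strategy does not read the ledger. Under mild conditions on rewards and costs, an equilibrium with a trusted bookkeeper remains an approximate EVP without one, even when gains from double spending are counted. This gives a fixed-difficulty proof-of-work currency that, over long executions with profitable mining, is such an equilibrium against $n-1$ participants for all four utilities of Kiayias and Stouka.

## 1 Introduction

In most games an outside authority pays the players. A distributed ledger has no such authority: a participant owns a reward to the extent that the others have written it down. Kiayias and Stouka [15] built an equilibrium notion on this observation. Each participant holds its own table of rewards, and a protocol is an *equilibrium with virtual payoffs* (EVP) if no deviation noticeably raises a coalition's utility in any honest table. They deliberately do not assume that the tables agree, because agreement is what the protocol is meant to produce.

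This leaves open what a virtual reward is worth when the coalition is large. Bitcoin and Fruitchain with fixed target are EVPs for absolute rewards against $n-1$ of the $n$ participants [15]. Yet a majority coalition can erase honest rewards or spend a coin several times. For relative rewards, the positive results of [15] stop at $n/2$, where consensus fails.

The known ways of restoring consensus against such coalitions are expensive. They limit the number of identities, by a public-key infrastructure [9] or by proofs of work [2]. Even then, exact agreement against $n-2$ participants takes $\Omega(n)$ rounds [12].

We show that virtual payoffs avoid both costs. Payoffs are real numbers, so two tables can differ slightly where two ledgers can only be equal or forked. Allowing a discrepancy of a factor $e^\varepsilon$ removes the need for Sybil resistance and makes the latency polylogarithmic. This holds for every rule that computes nonnegative, polynomially bounded balances from a ledger.

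### 1.1 Our Results

**Execution model:** We use the model of [13, 15]. Rounds are synchronous, messages are diffused without authentication, and honest participants are online throughout. Signing and relaying are free. Below, $\kappa$ is the security parameter and $\ell$ satisfies $\omega(\log\kappa)\le\ell\le\kappa/3$, for instance $\ell=\lceil\log^2\kappa\rceil$.

**A ledger for virtual payoffs:** In a *virtual ledger*, each participant's view determines a distribution over ledgers, and its table lists the expected balances. Theorem 1 constructs a virtual ledger from signatures alone, with latency $O(\ell^2/\varepsilon)$, against every efficient coalition that leaves one participant honest. No honest transaction can be censored and no recorded payment can be revoked. The honest tables agree up to a factor $e^\varepsilon$ and a negligible additive term, and this error does not accumulate over time. If nobody deviates, everyone holds the same ordinary ledger. For payments alone, latency $O(\ell/\varepsilon)$ suffices (Theorem 2).

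The proof rests on a connection with differential privacy. If honest participants relay what they receive, their arrival times for each message differ by at most one round. Their views can therefore be treated as neighbouring databases. A differentially private algorithm has almost the same output distribution on neighbouring databases, and this is the agreement we need.

**Equilibria that account for double spending:** EVP evaluates a coalition in one honest view at a time. We strengthen it by letting the coalition present each of its accounts to a different participant. Theorem 3 shows that the virtual ledger can replace a trusted bookkeeper in this stronger sense. It applies to mechanisms whose prescribed strategy does not read the ledger, under mild conditions on rewards and costs. Theorem 4 applies it to profitable fixed-difficulty mining over long executions, for coalitions of size $n-1$ and all four utilities of [15].

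**Negative results:** Against $n-2$ participants, the agreement of Theorem 1 requires latency at least $\min\{n-1,(1-o(1))\ell/\varepsilon\}$, even with trusted setup (Theorem 5). So for large $n$, Theorem 2 is optimal up to a constant factor and Theorem 1 up to a factor $O(\ell)$. We do not close the latter gap.

| | Coalition | Identities limited by | Agreement | Latency |
|---|---|---|---|---|
| Fruitchain [20] | $<n/2$ | proof of work | exact | independent of $n$ |
| Dolev–Strong [9] | $n-1$ | PKI | exact | $O(n)$ |
| Lower bound [12] | $n-2$ | PKI | exact | $\Omega(n)$ |
| Theorem 1 | $n-1$ | polynomial time only | factor $e^\varepsilon$ | $O(\ell^2/\varepsilon)$ |
| Theorem 2 (payments) | $n-1$ | polynomial time only | factor $e^\varepsilon$ | $O(\ell/\varepsilon)$ |
| Theorem 5 (lower bound) | $n-2$ | any setup | factor $e^\varepsilon$ | $\Omega(\min\{n,\ell/\varepsilon\})$ |

*Figure 1: Our results and earlier ones. The last three rows allow an additive error $3e^{-\ell}$. Fruitchain also serves participants who join late without an honest contact, and our protocols do not.*

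These are feasibility results. The constants are large, and honest communication grows with the amount of data the adversary sends.

### 1.2 Other Related Work

Broadcast against a dishonest majority is fast when a constant fraction of the registered parties is honest [7]. Sridhar et al. [21] determine which resiliences are possible for each type of client. Safety and liveness together against a majority require clients that stay online and communicate, as ours do. They also give a protocol that keeps safety alone against any coalition, as do Leshno, Pass and Shi [16] for proof of work.

On incentives, Colordag [1] and proportional splitting [4] improve on Fruitchain for minority coalitions. Badertscher, Lu and Zikas [6] deter majority double spending through a confirmation time that depends on the attacker's gain. The recent works [5, 19] treat colluding majorities of staked validators. Payments without consensus were studied by Guerraoui et al. [14], and approximate agreement on real numbers by Dolev et al. [8]. The Byzantine protocols in both papers bound the fraction of faulty parties.

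We borrow several techniques. The lags of Section 3 are a form of graded broadcast [11, 12]. Our sampler combines the exponential mechanism [18] with the sparse vector technique [10]. That combination, and the potential argument that bounds its number of switches, come from the private experts algorithm of Asi, Feldman, Koren and Talwar [3]. Their neighbouring inputs differ in one loss vector, whereas ours may differ at every step, so we give a full analysis.

A tradeoff between rounds and the probability of disagreement appears in Varghese and Lynch [22]. Exponential weighting by distance is familiar from low-diameter graph decompositions [17]. The first part of our lower bound adapts the line argument of [12], and the second uses the expansion obstruction to such decompositions. To our knowledge, the virtual ledger and the derivation of agreement from differential privacy in arrival times are new.

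## 2 Our Model

The set of participants is $S=\{P_1,\dots,P_n\}$ and the execution lasts $r$ rounds, with $n$ and $r$ polynomial in $\kappa$. An adversary $\mathcal A$ controls a fixed coalition $T\subsetneq S$, and an environment $\mathcal Z$ supplies inputs. Both are non-uniform probabilistic polynomial-time (PPT) machines, and they may communicate.

A message that an honest participant diffuses in round $s$ reaches all honest participants, including the sender, at the start of round $s+1$. The adversary sees it at once and may send further messages to any subset of the participants. Participants report newly received messages to $\mathcal Z$, so their inputs may depend on their views. Their running time may grow polynomially with the data they receive.

A *transaction* is a string that carries a round number, its *stamp*. An honest participant *submits* a transaction in round $s$ by diffusing it with stamp $s$. A *block for slot $s$* is a finite set of transactions stamped $s$, read in lexicographic order. A *ledger* is a sequence of blocks for slots $1,2,\dots$

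### 2.1 The Reward and Cost Functions

A *reward rule* $F$ efficiently assigns a balance $F_\alpha(\Lambda)\ge0$ to each account $\alpha$, given a ledger $\Lambda$. The balances sum to at most $V=\mathrm{poly}(\kappa)$. Honest participants generate their own accounts, and every other account is counted for the coalition. We write $F_T$ and $F_S$ for the sums over the coalition's accounts and over all accounts.

As in [15], costs come from oracle queries, of which each participant has a bounded number per round. The total costs of $T$ and $S$ are $C_T$ and $C_S$. Signing, relaying and checking a claimed hash value cost nothing.

### 2.2 Ledgers with Virtual Payoffs

**Definition 1.** A protocol is an *$(\varepsilon,\delta)$-virtual ledger with latency $L$* against coalitions of size $t$ if it comes with a PPT *sampler* as follows. On the view of $P_j$, the sampler outputs blocks $B_1,\dots,B_{r-L}$ in order. Call their joint distribution $\mu_j$.

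* *Persistence.* The sampler outputs $B_s$ having read only the first $s+L$ rounds of the view.

Moreover, whenever $|T|\le t$, the following hold for all honest $P_j,P_k$, with overwhelming probability over the execution.

* *Liveness.* In every ledger in the support of $\mu_j$, each $B_s$ contains all transactions submitted by honest participants in round $s$.
* *Agreement.* $\mu_j(X)\le e^\varepsilon\mu_k(X)+\delta$ for every set $X$ of ledgers.

The virtual payoff of account $\alpha$ in the view of $P_j$ is $R^j_\alpha=\mathbb E_{\Lambda\sim\mu_j}F_\alpha(\Lambda)$. For a set $I$ of accounts, let $F_I$ and $R^j_I$ be the corresponding sums. Integrating the agreement inequality over the events $\{F_I>y\}$, for $0\le y\le V$, gives

$$R^j_I\le e^\varepsilon R^k_I+\delta V.\tag{1}$$

The same holds for the amount delivered by a particular payment. If a merchant values a payment at $y$, every honest participant values it at no less than $e^{-\varepsilon}y-\delta V$. By persistence, these values never change. A participant can estimate its table to any inverse-polynomial additive accuracy by running the sampler repeatedly.

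### 2.3 Split-Safe Equilibria with Virtual Payoffs

The four utilities $U^j_T$ of [15] are:

* absolute rewards, $R^j_T$;
* absolute rewards minus absolute cost, $R^j_T-C_T$;
* relative rewards, $R^j_T/R^j_S$;
* relative rewards minus relative cost, $R^j_T/R^j_S-C_T/C_S$.

A utility is $0$ if one of its denominators vanishes. $U_T^{\min}$ and $U_T^{\max}$ are the minimum and maximum over honest $P_j$. The adversary $H_T$ controls $T$, follows the protocol and does not talk to the environment. A protocol is a *$(t,\eta,\eta')$-EVP* [15] if for all $\mathcal Z$ and all $\mathcal A$ with $|T|\le t$, independent executions $\mathcal E$ with $H_T$ and $\mathcal E'$ with $\mathcal A$ satisfy, with overwhelming probability,

$$U^{\max}_T(\mathcal E')\le U^{\min}_T(\mathcal E)+\eta\,|U^{\min}_T(\mathcal E)|+\eta'.\tag{2}$$

Condition (2) does not detect double spending. Suppose the coalition sells coins by moving them to an account reserved for the buyer, and arranges that each honest buyer sees the same coins in its own reserved account. No $R^j_T$ changes, but the coalition is paid by every buyer. The next definition counts this gain.

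**Definition 2.** Let $\widehat R_T=\sum_\alpha\max_j R^j_\alpha$, where $\alpha$ ranges over the coalition's accounts and $P_j$ over the honest participants. Let $\widehat U_T$ be $U^{\max}_T$ with each $R^j_T$ replaced by $\widehat R_T$ and the denominators unchanged. A protocol is a *split-safe $(t,\eta,\eta')$-EVP* if (2) holds with $\widehat U_T(\mathcal E')$ on the left.

Since $\widehat R_T\ge R^j_T$, a split-safe EVP is an EVP.

## 3 A Virtual Ledger against Coalitions of Any Size

Fix $0<\varepsilon\le1$ and an integer $\ell\ge3$. The protocol does not depend on $n$.

| Notation | Meaning |
|---|---|
| $\lambda=\varepsilon/(41\ell)$ | rate at which lag reduces a key's weight |
| $K=\lceil2\ell/\lambda\rceil$ | lag beyond which a key has weight at most $e^{-2\ell}$ |
| $D=3K$ | lag at which a key is discarded |
| $L=3D+2$ | latency |
| $a_j(m)$ | round in which $P_j$ first receives $m$, or $r+1$ if it never does |

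**Messages:** Each participant generates a key for an existentially unforgeable signature scheme with deterministic verification. It relays each message in the round in which it first receives it. Hence, for all honest $P_j,P_k$ and all strings $m$,

$$|a_j(m)-a_k(m)|\le1.\tag{3}$$

A *proposal* consists of a key $u$, a slot $s$, a block $B$ for that slot, and a valid signature on $(s,B)$ under $u$. Two proposals *conflict* if they have the same key and slot but different blocks. In round $s+D+1$, each participant diffuses a proposal whose block holds all transactions stamped $s$ that it has received as separate messages. Nothing else is sent.

**Lags:** A proposal is penalised for arriving late, for omitting a transaction that arrived early, and for being contradicted early. For a proposal $Q$ with slot $s\le r-L$ and block $B$, put

$$g_j(Q)=\max\Big\{0,\ \ a_j(Q)-(s+D+2),\ \ \max_x\big(s+D+1-a_j(x)\big),\ \ \max_{Q'}\big(s+L-a_j(Q')\big)\Big\}.$$

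Here $x$ ranges over the transactions stamped $s$ that are not in $B$, and $Q'$ over the proposals that conflict with $Q$. The *lag* of key $u$ at slot $s$ is

$$d_j(u,s)=\min\Big\{D,\ \max_{s'\le s}\ \min_Q g_j(Q)\Big\},$$

where $Q$ ranges over the proposals of $u$ for slot $s'$, and an empty minimum is $\infty$.

All these ranges include strings that were never received. Still, $P_j$ can compute $d_j(u,s)$ in round $s+L$. A proposal that arrives later has $g_j>D$, and an $x$ or $Q'$ that arrives later contributes a negative term.

**The sampler:** Let $w_j(u,s)=e^{-\lambda d_j(u,s)}$ if $d_j(u,s)<D$, and $w_j(u,s)=0$ otherwise. Let $W_j(s)=\sum_uw_j(u,s)$ and $h(y)=\min\{1,e^{\lambda(y-2K)}\}$.

The sampler first draws $\rho\in\{0,\dots,K\}$ with probability proportional to $e^{-\lambda\rho}$. Then, for $s=1,2,\dots$:

1. If there is a current leader $u$, it *dismisses* $u$ with probability $h(d_j(u,s)-\rho)$.
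2. If there is now no leader, it *elects* key $u$ with probability $w_j(u,s)/W_j(s)$.
3. It outputs the block of a proposal $Q$ of the leader for slot $s$ with $g_j(Q)<D$.

**Theorem 1.** *The protocol has latency $L=9\lceil82\ell^2/\varepsilon\rceil+2$ and satisfies persistence. Consider any execution in which at least one participant is honest, no honest signature is forged, $r\le e^\ell$, and the proposals received by honest participants use at most $e^\ell$ keys. Then liveness holds, and agreement holds with $\delta=3e^{-\ell}$.*

*In particular, for $\ell=\omega(\log\kappa)$ the protocol is an $(\varepsilon,3e^{-\ell})$-virtual ledger against coalitions of size $n-1$. If all participants follow the protocol, every $\mu_j$ is concentrated on the ledger whose block $B_s$ consists of the submissions of round $s$.*

For the proof see Appendix B. The intuition is as follows. Each election or dismissal is about equally likely in two honest views, up to a factor $e^{O(\lambda)}$. Electing a new leader in every slot would multiply $r$ such factors, so the sampler keeps its leader as long as it can.

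The adversary cannot aim at that leader, because the payoff is an average over the sampler's coins. To force a new election with good probability, it must spoil a constant fraction of the total weight. That weight starts at no more than $e^\ell$, and a single honest key keeps it at least $1$. So there are only $O(\ell)$ elections, however many of the keys are false identities.

**Payments:** A currency whose coins are passed along chains of signatures needs no total order. Fix an efficiently decidable symmetric *conflict* relation on transactions, such as spending the same output in two ways.

**Theorem 2.** *Let $0<\delta<1$ and $L=2\lceil\ln(1/\delta)/\varepsilon\rceil+2$. By relaying alone, each honest $P_j$ can give every transaction $x$ with stamp $s\le r-L$ a value $v_j(x)\in[0,1]$, final in round $s+L$, such that in every execution:*

1. *$v_j(x)=1$ if an honest participant submitted $x$ and no conflicting transaction reaches $P_j$ by round $s+L$, while $v_j(x)=0$ if $x$ does not reach $P_j$ by then;*
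2. *of two conflicting transactions, at least one has $v_j=0$;*
3. *$\min_{x\in X}v_j(x)\le e^\varepsilon\min_{x\in X}v_k(x)+\delta$ for all honest $P_j,P_k$ and all finite nonempty sets $X$ of such transactions.*

A participant values a coin at its face value times the minimum of $v_j$ over the coin's history. Then a transfer by an honest holder loses no value, no coin is counted twice, and the discrepancy between views does not grow with the number of transfers. The proof is in Appendix B.

## 4 Incentives in a Virtual Ledger

A *mechanism* consists of a reward rule $F$ and a program $\pi$ that tells each participant which oracle queries to make and which transactions to submit. It is *passive* if $\pi$ depends only on its inputs, its coins, its oracle answers and the first arrivals of transactions. Thus $\pi$ may watch the network but does not read the ledger. It may still submit conditional instructions for $F$ to evaluate.

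We compare two ways of running a mechanism. The first uses a *trusted bookkeeper with delay $L$*. In round $s+L$ the bookkeeper publishes a block consisting of the honest submissions of round $s$ and any further transactions stamped $s$ that the adversary then names. The adversary $H_T$ names just the coalition's submissions of round $s$. Everyone applies $F$ to the published ledger. The second way uses the protocol of Theorem 1, with $\ell=\omega(\log\kappa)$ and the same polynomially bounded $L$.

**Theorem 3.** *Let a passive mechanism be a $(t,\eta,\eta')$-EVP with the trusted bookkeeper, where $t\le n-1$, and let $\zeta$ be any inverse polynomial. On the virtual ledger it is a split-safe EVP for the same utility, with the following parameters.*

1. *Absolute rewards: $\big(t,\ e^\varepsilon(1+\eta)-1,\ e^\varepsilon\eta'+\zeta\big)$.*
2. *Absolute rewards minus absolute cost: the same, with $(e^\varepsilon-1)/\gamma$ added to the second parameter. Here we assume that the utility of $H_T$ is at least $\gamma>0$ times the largest cost that $T$ can incur.*
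3. *Either relative utility: $\big(t,\ \eta,\ \eta'+e^\varepsilon-1+\zeta\big)$. Here we assume that, against every adversary, $F_S\ge1$ and (if cost is counted) $C_S>0$.*

*The assumptions in 2 and 3 refer to executions with the bookkeeper and need only hold with overwhelming probability.*

The idea is that each ledger a participant might sample is one the coalition could have obtained from the bookkeeper. Agreement then limits what it gains by combining different views. For the proof see Appendix C.

**A proof-of-work currency:** In each round $s$, each participant makes $q$ random oracle queries, at cost $c$ each, on strings consisting of $s$, its account and a random $\kappa$-bit nonce. A query succeeds with a fixed probability $p$. A successful string and its $\kappa$-bit hash value form a *fruit*, which the participant submits with stamp $s$. The rule $F$ pays one coin for each fruit, up to $nqr$ in total, and executes signed transfers whenever the balance suffices.

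The prescribed program only mines. We exclude honest payments to the coalition because the environment could use them to reward a deviation, as observed in [15]. The coalition may issue any transfers and may vary its number of queries adaptively.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $\phi\in(0,1)$ be constants. Suppose that $0<c\le\phi p$ and $r\ge\kappa L+\kappa^2n/(p^2q)$. On the virtual ledger, this currency is a split-safe $(n-1,O(\varepsilon),O(\varepsilon))$-EVP for each of the four utilities. The implied constants depend only on $\phi$.*

For the proof see Appendix C. Proofs of work serve here only to issue coins. The ledger does not depend on them.

## 5 Negative Results

**Theorem 5.** *Consider an $(\varepsilon,\delta)$-virtual ledger with latency $L<r$ against coalitions of size $n-2$, where $0\le\varepsilon\le1$ and $\delta\ge2^{-\kappa/2}$. Assume that it runs in polynomial time even when messages are lost. It may use authenticated channels, and any setup or oracles sampled in advance independently of the inputs. Then, for large $\kappa$:*

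1. *If $n\ge L+2$, then $(L+2)\,e^{\varepsilon(L+1)}\ge1/\delta$. The same holds for valuations with properties 1 and 3 of Theorem 2.*
2. *If $m,k$ are positive integers with $\varepsilon+\delta\le1/(3m)$ and $n\ge mk2^k$, then $L>mk/4$.*

For the proof see Appendix D. For negligible $\delta$, part 1 gives $L\ge\min\{n-1,(1-o(1))\ln(1/\delta)/\varepsilon\}$. An ordinary ledger has $\varepsilon=0$ and so needs $L\ge n-1$. Hence the relaxation to virtual payoffs is necessary for a latency like that of Theorem 1.

Part 2 shows that a logarithm remains even if $\delta$ is large. If $n\ge16$ and $n^{-1/2}\le\varepsilon+\delta\le1/3$, take $m=\lfloor1/(3\varepsilon+3\delta)\rfloor$ and $k=\lfloor\frac14\log_2n\rfloor$. This gives $L=\Omega\big(\log n/(\varepsilon+\delta)\big)$.

## A Concentration Bound

We use the Azuma–Hoeffding inequality in the following form. Let $X_1,\dots,X_m$ be Boolean random variables, each of mean at least $p$ given the preceding ones. Then $\Pr[\sum_iX_i\le pm-y]\le e^{-2y^2/m}$ for $y\ge0$. If the conditional means are at most $p$, the same bound holds for $\Pr[\sum_iX_i\ge pm+y]$.

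## B Proofs Regarding the Virtual Ledger

### B.1 Proof of Theorem 1

Persistence holds because the lags at slot $s$ are known in round $s+L$. Fix an execution as in the theorem. All probabilities in this subsection are over the sampler's coins only. We may assume $r>L$, since otherwise the ledger is empty. Then

$$e^{-\lambda K}\le e^{-2\ell},\qquad e^{-\lambda(D-1)}\le e^{-4\ell},\qquad \lambda\ge1/r\ge e^{-\ell}.\tag{4}$$

**Lemma 1.** *Let $P_j,P_k$ be honest, possibly equal.*

1. *$d_j(u,s)$ is nondecreasing in $s$, and $|d_j(u,s)-d_k(u,s)|\le1$.*
2. *If $u$ is an honest key, then $d_j(u,s)=0$.*
3. *If $g_j(Q)<D$ for a proposal $Q$ for slot $s$, its block contains all honest submissions of round $s$.*
4. *If $g_j(Q)<D$ and $g_k(Q')<D$, then $Q$ and $Q'$ do not conflict.*

*Proof.* (1) Monotonicity is immediate. By (3), each term in the definition of $g_j$ changes by at most one when $j$ is replaced by $k$. Maxima and minima over ranges that do not depend on $j$ preserve this property.

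(2) Let an honest $P_i$ diffuse $Q$ in round $s+D+1$. Then $a_j(Q)\le s+D+2$. An omitted $x$ has $a_i(x)\ge s+D+2$, so $a_j(x)\ge s+D+1$. As there is no forgery, every conflicting $Q'$ has $a_j(Q')=r+1>s+L$. Hence $g_j(Q)=0$.

(3) An honest submission $x$ has $a_j(x)\le s+1$. Omitting it gives $g_j(Q)\ge D$.

(4) We have $a_k(Q')\le s+2D+1$, so $a_j(Q')\le s+2D+2$. A conflict would give $g_j(Q)\ge s+L-(s+2D+2)=D$. ∎

A key none of whose proposals was received has lag $D$. So $W_j(s)$ is nonincreasing in $s$, and $1\le W_j(s)\le e^\ell$.

A leader with lag $D$ is always dismissed, because $D-\rho\ge2K$, and a key with lag $D$ is never elected. Step 3 of the sampler can therefore be carried out. By Lemma 1(4) its output is unique, and by Lemma 1(3) liveness holds.

**Lemma 2.** *On an honest view, the sampler holds more than $8\ell$ elections with probability at most $2e^{-\ell}$.*

*Proof.* We drop the index $j$. Call a dismissal *premature* if the leader's lag is below $K$. In each slot this has probability at most $e^{-\lambda K}\le e^{-2\ell}$. So some dismissal is premature with probability at most $e^{-\ell}$.

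Let $\tau(u)$ be the first slot $s$ with $d(u,s)\ge K$, or $\infty$ if there is none. It does not depend on the sampler's coins. Let $m_s$ be a median of $\tau(u)$ when $u$ is drawn as in an election at slot $s$. Thus $\tau(u)\ge m_s$ and $\tau(u)\le m_s$ each have probability at least $1/2$. Call an election at slot $s$ *lucky* if its winner has $\tau(u)\ge m_s$. Given the past, every election is lucky with probability at least $1/2$.

Suppose the winner $u$ of a lucky election at slot $s$ is dismissed at slot $s'>s$, and not prematurely. Then $s'\ge\tau(u)\ge m_s$. The keys with $\tau\le m_s$ carried at least half of $W(s)$. At slot $s'$ they all have lag at least $K$, so together they carry at most $e^\ell e^{-2\ell}$. No weight increases, and $\ell\ge3$, so

$$W(s')\le\tfrac12W(s)+e^{-\ell}\le\big(\tfrac12+e^{-\ell}\big)W(s)\le e^{-1/2}\,W(s).$$

Since $W$ stays in $[1,e^\ell]$, this happens at most $2\ell$ times.

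Hence, if there are more than $8\ell$ elections and no premature dismissal, at most $2\ell$ of the first $8\ell$ elections are lucky. Apply Appendix A, padding the sequence with fair coins when it is shorter. This event has probability at most $e^{-2(2\ell)^2/(8\ell)}=e^{-\ell}$. ∎

We now prove agreement for honest $P_j,P_k$. A *run* $\omega$ of the sampler consists of $\rho$, its decisions to keep or dismiss, and the winners of its elections. Call a run *regular* if:

* it has positive probability on the view of $P_j$, and $\rho<K$;
* it has at most $8\ell$ elections;
* every winner has $d_j\le D-2$ when elected.

By (4), $\rho=K$ has probability at most $e^{-2\ell}$. The probability that some winner has lag $D-1$ is at most $r\cdot e^\ell e^{-4\ell}\le e^{-2\ell}$. With Lemma 2, a run on the view of $P_j$ is irregular with probability at most $2e^{-\ell}+2e^{-2\ell}\le3e^{-\ell}$.

For a regular $\omega$, let $\omega^+$ be the same run with $\rho+1$ in place of $\rho$. We compare the probability $\Pr_k[\omega^+]$ on the view of $P_k$ with $\Pr_j[\omega]$, factor by factor. By Lemma 1(1),

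$$d_j-\rho-2\ \le\ d_k-(\rho+1)\ \le\ d_j-\rho.$$

* The first draw loses a factor $e^{-\lambda}$.
* A decision to keep the leader loses nothing, because $h$ is nondecreasing.
* A dismissal loses at most a factor $e^{-2\lambda}$, because $h(y-2)\ge e^{-2\lambda}h(y)$.
* An election loses at most a factor $e^{-3\lambda}$, as we now check.

The winner $u$ has $d_k\le d_j+1<D$, so $w_k(u,s)\ge e^{-\lambda}w_j(u,s)$. Every key with $w_j>0$ has $w_k\le e^\lambda w_j$. A key with $w_j=0<w_k$ has $d_k=D-1$, so these keys have total weight at most $e^{-3\ell}\le\lambda$. Hence $W_k(s)\le e^\lambda W_j(s)+\lambda\le e^{2\lambda}W_j(s)$, as required.

There are at most $8\ell$ elections and at most $8\ell$ dismissals, so

$$\Pr\nolimits_k[\omega^+]\ge e^{-\lambda(1+40\ell)}\Pr\nolimits_j[\omega]\ge e^{-\varepsilon}\Pr\nolimits_j[\omega].$$

Both runs have positive probability and the same leader in every slot. By Lemma 1(4) they output the same ledger. The map $\omega\mapsto\omega^+$ is injective, so summing over the regular runs whose ledger lies in $X$ gives $\mu_j(X)\le e^\varepsilon\mu_k(X)+3e^{-\ell}$.

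If $\ell=\omega(\log\kappa)$, the hypotheses on the execution hold with overwhelming probability against every PPT adversary. Finally, if everyone follows the protocol, every proposal for slot $s$ contains exactly the submissions of round $s$. ∎

### B.2 Proof of Theorem 2

For $x$ with stamp $s$, put

$$b_j(x)=\max\Big\{0,\ a_j(x)-s-1,\ \max_{x'}\big(s+L-a_j(x')\big)\Big\},$$

where $x'$ ranges over the transactions that conflict with $x$. Let $v_j(x)=e^{-\varepsilon b_j(x)}$ if $b_j(x)<L/2$, and $v_j(x)=0$ otherwise. This value is known in round $s+L$, and property 1 is immediate.

For property 2, let $x$ and $x'$ conflict, with stamps $s\le s'$. If $v_j(x)>0$, then $a_j(x)\le s+L/2$. Hence $b_j(x')\ge s'+L-a_j(x)\ge L/2$.

For property 3, the numbers $\beta_j=\max_{x\in X}b_j(x)$ and $\beta_k$ differ by at most one, by (3). If $\beta_j\le L/2-2$, then $\min_X v_k=e^{-\varepsilon\beta_k}\ge e^{-\varepsilon}\min_Xv_j$. Otherwise $\min_Xv_j\le e^{-\varepsilon(L/2-1)}\le\delta$. ∎

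## C Proofs Regarding Incentives

### C.1 Proof of Theorem 3

Fix $\mathcal A$, $T$, $\mathcal Z$ and an honest $P_k$. Let $\mathcal E$ and $\mathcal E'$ be the two executions on the virtual ledger, and let $\Theta$ be the right side of (2).

*Simulation.* We define an adversary $\mathcal A_k$ and an environment $\mathcal Z'$ for the setting with the bookkeeper.

The adversary $\mathcal A_k$ generates proposal keys for the honest participants and runs $\mathcal A$. It sees everything diffused and decides what else is delivered, so it knows all arrival times. It can therefore simulate the honest proposals and relays, delivering the relayed transactions itself. It also runs the sampler on the simulated view of $P_k$, with coins hidden from $\mathcal A$, and names the resulting block $B_s$ in round $s+L$. By liveness, the bookkeeper publishes exactly $B_s$.

The environment $\mathcal Z'$ runs $\mathcal Z$ and supplies it with the proposals that the participants would report. It learns these from $\mathcal A_k$. If the adversary is silent, as $H_T$ is, it generates them itself from the reported transactions, as $n$ honest participants would. The published blocks are passed neither to $\mathcal Z$ nor to $\mathcal A$.

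Since $\pi$ is passive, the published blocks influence no one's behaviour. So, up to negligible statistical distance, the execution with $(\mathcal Z',\mathcal A_k)$ consists of $\mathcal E'$, with the same costs, and a ledger $\Lambda$ drawn from $\mu_k$. By the last claim of Theorem 1, the execution with $(\mathcal Z',H_T)$ gives the same ledger and costs as $\mathcal E$.

Call $\Lambda$ *bad* if the utility computed from $F(\Lambda)$ exceeds $\Theta$ or, in case 3, if $F_S(\Lambda)<1$. By hypothesis, $\Lambda$ is bad with some negligible probability $\nu$. By Markov's inequality, $\mu_k(\text{bad})\le\sqrt\nu$ except with probability $\sqrt\nu$ over $(\mathcal E,\mathcal E')$. By a union bound we may assume this for all honest $P_k$, together with agreement and the remaining assumptions of the theorem.

*Combining views.* Partition the coalition's accounts into sets $I_j$, placing each account with an honest $P_j$ that values it most. By (1),

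$$\widehat R_T=\sum_jR^j_{I_j}\le e^\varepsilon R^k_T+n\delta V,\tag{5}$$

and $n\delta V$ is negligible.

*Cases 1 and 2.* Put $C=0$ in case 1 and $C=C_T(\mathcal E')$ in case 2. Ledgers that are not bad have $0\le F_T\le\Theta+C$. Hence $R^k_T\le\Theta+C+\sqrt\nu\,V$, and by (5),

$$\widehat U_T=\widehat R_T-C\le e^\varepsilon\Theta+(e^\varepsilon-1)C+\mathrm{negl}(\kappa).$$

In both cases $U^{\min}_T(\mathcal E)\ge0$, and in case 2 we have $C\le U^{\min}_T(\mathcal E)/\gamma$. This gives the stated parameters.

*Case 3.* Put $C=0$ or $C=C_T(\mathcal E')/C_S(\mathcal E')$, according to the utility. Ledgers that are not bad have $0\le F_T\le(\Theta+C)F_S$ and $F_S\ge1$. Hence $R^k_T\le(\Theta+C)R^k_S+\sqrt\nu\,V$ and $R^k_S\ge1/2$. By (5) and $R^k_T\le R^k_S$,

$$\frac{\widehat R_T}{R^k_S}-C\le\frac{R^k_T}{R^k_S}-C+e^\varepsilon-1+\mathrm{negl}(\kappa)\le\Theta+e^\varepsilon-1+\mathrm{negl}(\kappa).$$

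Taking the maximum over $k$ completes the proof. ∎

### C.2 Proof of Theorem 4

We analyse the mechanism with the bookkeeper. The empty coalition is trivial, so let $1\le t'=|T|\le n-1$. Put $N=pqr$. The bound on $r$ gives $N\ge\kappa^2$, $L/r\le1/\kappa$ and $\sqrt{\kappa nqr}\le N/\sqrt\kappa$.

With overwhelming probability, honest queries are fresh, no signature is forged, and no hash value is guessed. By Appendix A and a union bound we may also assume that, for every $m\le nqr$, the first $m$ fresh queries of the coalition contain $pm\pm\sqrt{\kappa nqr}$ successes, and likewise for the honest participants.

Suppose the coalition makes $zqr$ queries, where $0\le z\le t'$. The ledger contains $X\le(z+o(1))N$ fruits from these queries. It also contains exactly the honest fruits of the first $r-L$ rounds, whose number is $Y=(1\pm o(1))(n-t')N$. No coin leaves an honest account, so $F_T\le X$, while $F_S=X+Y\ge1$. The costs are $C_T=(c/p)zN$ and $C_S=(c/p)(z+n-t')N$. Since $n-t'\ge1$, the four utilities are at most

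$$(z+o(1))N,\qquad\big((1-c/p)z+o(1)\big)N,\qquad\frac z{z+n-t'}+o(1),\qquad o(1).$$

The error terms are uniform in $z$, and each bound is nondecreasing in $z$.

Under $H_T$ we have $z=t'$ and $F_T=X=(1\pm o(1))t'N$. As $1-c/p\ge1-\phi$, the adversary $H_T$ attains the first two bounds up to a factor $1-o(1)$, and the last two up to an additive $o(1)$. So with the bookkeeper the mechanism is an $(n-1,o(1),o(1))$-EVP for each utility. It is passive, and the assumptions of Theorem 3 hold with $\gamma=(1-\phi)/2$. The claim follows from that theorem. ∎

## D Proof of Theorem 5

Let $G$ be a connected graph on at least two of the participants, and consider the following experiment. Each vertex $v$ runs the protocol and in round 1 submits a transaction $x_v$ containing $\kappa$ fresh random bits. Its messages reach only itself and its neighbours. Participants outside $G$ are silent.

For an edge $\{v,v'\}$, this experiment is a legal execution in which $v$ and $v'$ are the only honest participants. The adversary runs all the other vertices and drops messages along non-edges. Hence, with overwhelming probability, liveness and agreement hold on all edges at once. From now on, $\mu_v$ denotes the distribution of the first block.

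If $v$ and $v'$ are at distance more than $L$, the view of $v'$ through round $L+1$ is independent of $x_v$. Blocks have polynomial size, so by persistence $\mu_{v'}(x_v\in B_1)$ has expectation at most $\mathrm{poly}(\kappa)2^{-\kappa}$. By Markov's inequality, we can fix an outcome of the experiment in which agreement holds on all edges, $\mu_v(x_v\in B_1)=1$ for all $v$, and

$$\mu_{v'}(x_v\in B_1)\le2^{-\kappa/2}\quad\text{whenever }\operatorname{dist}(v,v')>L.\tag{6}$$

*Part 1.* Let $G$ be the path with vertices $0,1,\dots,L+1$, and put $z_i=\mu_i(x_0\in B_1)$. Then $z_0=1$, $z_{L+1}\le\delta$ and $z_i\le e^\varepsilon z_{i+1}+\delta$. Therefore

$$1\le\delta\sum_{i=0}^{L+1}e^{i\varepsilon}\le\delta(L+2)e^{\varepsilon(L+1)}.$$

For valuations, let only vertex $0$ submit a transaction, and let $z_i$ be the value that vertex $i$ gives it. The last vertex has not received $x_0$ by round $L+1$, except with negligible probability, so the same inequalities hold.

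*Part 2.* Let $G$ be the cube $\{0,1\}^k$ with each edge replaced by a path of $m$ edges. It has at most $mk2^k$ vertices. Agreement bounds the total variation distance across an edge of $G$ by $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. So the distributions at adjacent cube vertices are at distance at most $1/3$. The cube has $k2^{k-1}$ edges, and hence

$$\sum_{\{v,v'\}}\sum_B|\mu_v(B)-\mu_{v'}(B)|\le k2^k/3,\tag{7}$$

where the outer sum is over the edges of the cube.

For a block $B$ in the support of some cube vertex, let $o(B)$ be the first cube vertex $v$ with $x_v\in B$. Orient each edge of the cube away from $o(B)$. A vertex at Hamming distance $i$ from $o(B)$ then has $k-i$ outgoing and $i$ incoming edges. Writing $|v-o(B)|$ for this distance, we get

$$\sum_{\{v,v'\}}|\mu_v(B)-\mu_{v'}(B)|\ \ge\ \sum_v\mu_v(B)\big(k-2|v-o(B)|\big).\tag{8}$$

Suppose that $L\le mk/4$. Cube vertices at Hamming distance more than $k/4$ are then at distance more than $L$ in $G$. By (6), a block $B$ drawn from $\mu_v$ satisfies $|v-o(B)|\le k/4$ except with probability $n2^{-\kappa/2}$. Summing (8) over $B$ shows that the left side of (7) is at least $(1/2-o(1))\,k2^k$, a contradiction. ∎
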